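\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Distance from a Random Vector to a Degree-$D$ Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We show that the Schwartz--Zippel lemma survives, with almost no loss, when a variety is replaced by a Euclidean neighborhood whose radius does not depend on the number of variables. Let $V\subset\C^n$ have codimension $k$ and degree $D$, and let $X$ be uniform on $\{-1,1\}^n$. The lemma says that $\pr(X\in V)\le D2^{-k}$. We prove that for an absolute constant $C$ and all $0<\epsilon<1$,
\begin{equation}\label{cube}
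\pr\left(\dist(X,V)\le\epsilon\sqrt k\right)\le D\left(\frac12+\frac{C}{\log(1/\epsilon)}\right)^k .
\end{equation}
The base $1/2$, the linear dependence on $D$ and the scale $\sqrt k$ are all optimal. A bound of the same form holds for every vector with bounded independent coordinates. In that generality the logarithmic error term is optimal as well, up to its constant.

The probability of falling near an algebraic set controls the surface area of polynomial threshold functions \cite{Kane} and the distribution of condition numbers \cite{Demmel}. Kane \cite{Kane} showed that a degree-$d$ polynomial threshold function has Gaussian surface area at most $d/\sqrt{2\pi}$ in every dimension. This concerns infinitesimal neighborhoods in codimension one, and its proof relies on rotational symmetry. Kane asked what could be done for distributions lacking that symmetry, such as the hypercube. For average sensitivity, where this is the Gotsman--Linial conjecture, the bound $8d\sqrt n$ was recently obtained in \cite{OpenAI}. We take up the metric side of the question, in every codimension.

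Earlier results fall into three groups. The first treats linear $V$. Odlyzko \cite{Odlyzko} observed the bound $2^{-k}$, and Tao and Vu \cite{TV} showed that the distance from a random vertex to a subspace is concentrated near $\sqrt k$. Rudelson and Vershynin \cite{RV} proved a small ball bound $(Cp)^k$ for independent coordinates with concentration function $p$. These are basic tools in random matrix theory. The second group allows nonlinear $V$ but treats exact membership. It includes the Schwartz--Zippel lemma for varieties (see \cite{BT}) and the geometric Littlewood--Offord theorems of \cite{GK}. The third group bounds the volume of tubes around algebraic sets in a ball or sphere \cite{Wongkew,BCL,Lotz,BL}. Those bounds depend on $n$, and they do not yield \eqref{cube}, since replacing a vertex by a random point of the surrounding cell moves it a distance of order $\sqrt n$. For Gaussian inputs and $k=1$, a dimension-free bound follows from the derivative estimates of \cite{KM}. We know of no earlier bound like \eqref{cube} for general varieties, even with a base of $0.99$.

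Our proof measures how close $X$ is to $V$ by the area of $V$ under a narrow Gaussian centered at $X$. We then spread out the distribution of $X$ along a plurisubharmonic flow, under which a weighted version of this area increases to at most $D$. For $k=1$ this amounts to counting zeroes by Jensen's formula, and it takes the place of the count of zeroes on a circle in \cite{Kane}. The weights gain the desired factor in each normal direction, except in coordinates that lie far out in the tail of the Gaussian. For large $n$ there are many such coordinates, so we must also show that the normal spaces of a variety of moderate degree cannot concentrate on them. We do this with an entropy argument.

\subsection{Basic Definitions}

Throughout, $V\subset\C^n$ is a nonempty algebraic set all of whose components have complex dimension $m=n-k$, where $k\ge1$. Its degree $D$ is the sum of the degrees of its components. It may be singular. Distances are Euclidean, and $\langle\cdot,\cdot\rangle$ is the real inner product on $\C^n=\R^{2n}$. A standard complex Gaussian has independent $N(0,1)$ real and imaginary parts.

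Let $0\le p\le1$ and $B\ge0$. We call a complex random variable $Y$ \emph{$(p,B)$-spread} if $|Y|\le1$ and
$$
\int_r^1\pr(|Y-a|<s)\,\frac{ds}{s}\le p\log(1/r)+B\qquad\textrm{for all }a\in\C,\ 0<r\le1 .
$$
Among variables with $|Y|\le1$ we have the following examples.
\begin{itemize}
\item If every open disc of radius $\delta\le1$ has probability at most $p$, then $Y$ is $(p,\log(1/\delta))$-spread. Thus a random sign is $(1/2,0)$-spread.
\item If $p$ exceeds the mass of the largest atom of $Y$, then $Y$ is $(p,B)$-spread for some $B$.
\item If $Y$ is real with density at most $M$, then $Y$ is $(0,1+\log(2M))$-spread.
\end{itemize}

Let $\sigma$ be $2m$-dimensional Hausdorff measure on $V$. Almost every $w\in V$ is a smooth point, and there we let $P=P(w)$ be the Hermitian projection onto the normal space. So $0\le P_{ii}\le1$ and $\sum_iP_{ii}=k$. We use three standard facts. For the first two see \cite{Chirka,Federer}. The third is linear algebra.
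\begin{itemize}
\item[(F1)] The part of $V$ in any ball of radius $r$ has measure at most $D\pi^mr^{2m}/m!$.
\item[(F2)] $V$ is closed as a current and is stationary. That is, $\int_Vd\eta=0$ and $\int_V\mathrm{div}_VF\,d\sigma=0$ for compactly supported smooth forms $\eta$ and vector fields $F$. By (F1), rapid decay may replace compact support.
\item[(F3)] Let $dA_i$ be the area form of the $i$th coordinate. If $J\subset\{1,\ldots,n\}$ has size $k$, then $\bigwedge_{i\notin J}dA_i$ restricts to $\det(P_{JJ})\,d\sigma$ on $V$. The minors $\det(P_{JJ})$ form a probability distribution on such sets, under which $j\in J$ with probability $P_{jj}$.
\end{itemize}

For $z\in\C^n$ and $u>0$ define the Gaussian density
$$
\Theta(z,u):=\left(\frac u{2\pi}\right)^m\int_Ve^{-u|w-z|^2/2}\,d\sigma(w).
$$
Let $\nu_{z,u}$ be the probability measure on $V$ proportional to $e^{-u|w-z|^2/2}d\sigma$. For $w$ drawn from $\nu_{z,u}$, set
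$$
N(z,u):=u\,\E|P(w)(w-z)|^2,\qquad
W(z,u):=\E\sum_iP_{ii}(w)\log\left(2+\sqrt u\,|w_i-z_i|\right).
$$
So $W$ is large when the normal space favors coordinates in which $w$ is unusually far from $z$.

\subsection{Statement of Results}

Our main result is the following.

\begin{thm}\label{mainthm}
There is an absolute constant $C$ such that if $X_1,\ldots,X_n$ are independent and $(p,B)$-spread, and $V\subset\C^n$ has codimension $k$ and degree $D$, then for all $0<\epsilon<1$,
$$
\pr\left(\dist(X,V)\le\epsilon\sqrt k\right)\le D\left(p+\frac{2B+C}{\log(1/\epsilon)}\right)^k .
$$
\end{thm}

Taking random signs gives \eqref{cube}. In particular, if $V$ passes within $o(\sqrt k)$ of a constant fraction of the hypercube, then $D\ge2^{k-o(k)}$ as $k\to\infty$, uniformly in $n$. This applies, for instance, when a constant fraction of vertices can be moved into $V$ by flipping $o(k)$ bits. On the other hand the variety $x_1^2=\cdots=x_k^2=1$ has degree $2^k$ and contains every vertex.

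\begin{cor}\label{realcor}
Let $X$ be as in Theorem \ref{mainthm} and real, and let $p_\epsilon=p+(2B+C)/\log(1/\epsilon)$.
\begin{enumerate}
\item A degree-$d$ polynomial threshold function is constant on the ball of radius $\epsilon$ about $X$ with probability at least $1-dp_\epsilon$.
\item If $\Sigma\subset\R^n$ has real dimension at most $n-k$ and is the common zero set of polynomials of degree at most $d$, then $\pr(\dist(X,\Sigma)\le\epsilon\sqrt k)\le(2dp_\epsilon)^k$.
\end{enumerate}
\end{cor}

Theorem \ref{mainthm} follows from two dimension-free estimates. The first says that normal spaces are delocalized.

\begin{thm}\label{delocthm}
For all $z$ and $u$ we have $W(z,u)\le20\,(k+\log D+N(z,u))$.
\end{thm}

The second bounds a weighted area of $V$ near $X$.

\begin{thm}\label{areathm}
Let $X$ be as in Theorem \ref{mainthm}. Suppose that $L>0$ and $K\ge1$ satisfy $L/K\ge pL+B+6$, and let $u=e^{2L}$. Then
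$$
\E\left[\Theta(X,u)\exp\left(-\frac{2(1+\log K)}{L}\,W(X,u)\right)\right]\le DK^{-k}.
$$
\end{thm}

We prove Theorem \ref{delocthm} in Section 2 and Theorem \ref{areathm} in Section 3. In Section 4 we combine them and give examples showing tightness. Section 5 lists some remaining questions.

\section{Proof of the Delocalization Bound}

We first record some properties of $\Theta$. None of them is new. Part 3 is Huisken's monotonicity formula \cite{Huisken} for a minimal variety, and for the lower bound in part 1 see Klartag \cite{Klartag} and Zhu \cite{Zhu}. We include the proof since $V$ may be singular.

\begin{lem}\label{densitylem}
For all $z$ and $u$, and for $w$ drawn from $\nu_{z,u}$:
\begin{enumerate}
\item $e^{-u\,\dist(z,V)^2/2}\le\Theta(z,u)\le D$.
\item $\E[w-z]=\E[P(w)(w-z)]$ and $u\,\E|w-z|^2=2m+N(z,u)$.
\item $2u\,\partial_u\log\Theta(z,u)=-N(z,u)$.
\end{enumerate}
\end{lem}
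\begin{proof}
Write $a^T=a-Pa$ for the tangential part of a vector. Apply (F2) to $e^{-u|w-z|^2/2}$ times a constant vector, and then to the same function times $w-z$. This gives $\E(w-z)^T=0$ and $u\,\E|(w-z)^T|^2=2m$, which is part 2. Part 3 follows because $\partial_u\log\Theta=m/u-\E|w-z|^2/2$. The upper bound in part 1 follows by integrating (F1) over $r$.

For the lower bound, take any smooth point of $V$ and translate it to the origin. Let $b=uz$, and for $s>0$ let
$$
f(w)=e^{\langle b,w\rangle-s|w|^2/2},\qquad G(s)=\left(\frac s{2\pi}\right)^m\int_Vf\,d\sigma .
$$
We have $\mathrm{div}_V\left((sw+b)f\right)=(2ms+|b^T|^2-s^2|w^T|^2)f$. Hence $\int_V|w|^2f\ge\frac{2m}s\int_Vf$, which says that $G'(s)\le0$. Since $\sqrt s\,V$ converges to the tangent plane at the origin, $\liminf_{s\to\infty}G(s)\ge1$. Therefore $\Theta(z,u)=e^{-u|z|^2/2}G(u)\ge e^{-u|z|^2/2}$. Smooth points are dense in $V$, so we are done.
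\end{proof}

By translating and scaling $V$, it suffices to prove Theorem \ref{delocthm} for $W(0,1)$. For the rest of this section $w$ is drawn from $\nu_{0,1}$, $P=P(w)$ and $N=N(0,1)$.

We observe $w$ through Gaussian noise, as in Eldan's stochastic localization \cite{Eldan}. Let $g$ be an independent standard Gaussian in $\C^n$. For $u\ge1$ put
$$
z=\frac{(u-1)w+\sqrt{u-1}\,g}{u},\qquad
\zeta=\sqrt u\,(w-z)=\frac{w-\sqrt{u-1}\,g}{\sqrt u}.
$$
By Bayes' rule, the law of $w$ given $z$ is $\nu_{z,u}$. So by Lemma \ref{densitylem},
$$
\mu:=\E[\zeta\mid z]=\E[P\zeta\mid z].
$$
Define
$$
\Delta(u)=\E|P\zeta-\mu|^2,\qquad H(u)=\E\log\Theta(z,u).
$$
The next lemma says that at most scales, the normal part of the noise is nearly determined by the noisy observation.

\begin{lem}\label{variancelem}
We have $\int_1^\infty\Delta(u)\frac{du}u\le2\log D+N$. Also $H(u)\ge-k-N/2$ for all $u\ge1$.
\end{lem}
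\begin{proof}
Since $\E|w|^2=2m+N$ and $g$ is independent of $w$,
\begin{equation}\label{moments}
\E|P\zeta|^2=2k+\frac{N-2k}u,\qquad \E|\zeta|^2=2m+\E|P\zeta|^2 .
\end{equation}
Let $I(u)$ be the mutual information of $w$ and $z$. Comparing the densities of $\nu_{z,u}$ and $\nu_{0,1}$ gives
\begin{equation}\label{info}
I(u)=m\log u-\tfrac12\E|\zeta|^2+\tfrac12\E|w|^2-H(u)+H(1).
\end{equation}
The I-MMSE formula \cite{GSV} states that for any random vector $w$ with finite second moment, the mutual information of $w$ and $y=\sqrt t\,w+g$ has derivative $\frac12\E|w-\E[w\mid y]|^2$ in $t$. With $t=u-1$ it gives
$$
I'(u)=\frac{\E|\zeta|^2-\E|\mu|^2}{2u}=\frac{2m+\Delta(u)}{2u}.
$$
Differentiating \eqref{info} and using \eqref{moments}, we obtain
\begin{equation}\label{Hprime}
H'(u)=\frac{N-2k}{2u^2}-\frac{\Delta(u)}{2u}.
\end{equation}

Now fix $g$ and a smooth point $w$, and let $u\to\infty$. Then $\zeta\to-g$, and $\sqrt u\,(V-w)$ converges to the tangent plane at $w$. Hence $\liminf\log\Theta(z,u)\ge-|Pg|^2/2$. By Lemma \ref{densitylem},
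$$
\log\Theta(z,u)\ge-|\zeta|^2/2\ge-(|w|^2+|g|^2)/2 ,
$$
which is integrable. Fatou's lemma therefore gives $\liminf H(u)\ge-k$.

Integrating \eqref{Hprime} over $[1,\infty)$ shows that $\int_1^\infty\Delta\,du/u\le2H(1)+N$, and $H(1)\le\log D$. Integrating it over $[u,\infty)$ and dropping $\Delta$ gives the bound on $H(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{delocthm}]
Fix $u\ge36$, and let $R(u)=\E\sum_iP_{ii}\mathbf 1\{|w_i|>u\}$.

Condition on $w$. Then $(P\zeta)_i$ is a constant plus $s$ times a standard complex Gaussian, where $s^2=(1-1/u)P_{ii}$ lies between $P_{ii}/2$ and $1$. So $|(P\zeta)_i|\ge s$ with probability at least $e^{-1/2}$. Also $|g_i|\le3$ with probability $1-e^{-9/2}$. Both events hold with probability at least $1/2$. If they do and $|w_i|>u$, then $|\zeta_i|\ge\sqrt u-3\ge\sqrt u/2$. Therefore
$$
\frac{R(u)}4\le\E\sum_i\min\left(|(P\zeta)_i|^2,1\right)\mathbf 1\{|\zeta_i|^2\ge u/4\}.
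$$
Let $\beta_i=\min(|\mu_i|^2,1)$. Since $\min(|a|^2,1)\le2|a-\mu_i|^2+2\beta_i$ for all $a\in\C$,
\begin{equation}\label{Rbound}
R(u)\le8\Delta(u)+\frac{32}u\,\E\sum_i\beta_i|\zeta_i|^2 .
\end{equation}

The weights $\beta_i$ depend only on $z$, so we now condition on $z$ instead. For every $\theta\in\C^n$,
$$
\E\left[e^{\langle\theta,\zeta\rangle}\mid z\right]
=e^{|\theta|^2/2}\,\frac{\Theta(z+\theta/\sqrt u,u)}{\Theta(z,u)}\le\frac{De^{|\theta|^2/2}}{\Theta(z,u)}.
$$
Average this over $\theta_i=\sqrt{\beta_i/2}\,\gamma_i$, for independent standard complex Gaussians $\gamma_i$. We get
$$
\E\left[e^{\sum_i\beta_i|\zeta_i|^2/4}\mid z\right]\le\frac D{\Theta(z,u)}\prod_i\frac1{1-\beta_i/2}\le\frac{De^{\sum_i\beta_i}}{\Theta(z,u)}.
$$
By \eqref{moments}, $\E\sum_i\beta_i\le\E|P\zeta|^2\le2k+N/2$. So Jensen's inequality and Lemma \ref{variancelem} give
$$
\E\sum_i\beta_i|\zeta_i|^2\le4\left(\log D-H(u)+\E\sum_i\beta_i\right)\le4(3k+N+\log D).
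$$
Substituting into \eqref{Rbound} and using Lemma \ref{variancelem} again,
$$
\E\sum_iP_{ii}\log^+\frac{|w_i|}{36}=\int_{36}^\infty R(u)\frac{du}u\le8(2\log D+N)+4(3k+N+\log D).
$$
Since $\log(2+y)\le4+\log^+(y/36)$, we conclude that $W(0,1)\le16k+12N+20\log D$.
\end{proof}

\section{Proof of the Weighted Area Bound}

Let $\Phi(t,w)$ be a smooth real function on $[0,\infty)\times\C$, and write $w=x+iy$. Define its \emph{velocity} and \emph{density} by
$$
v=\Phi_t,\qquad\rho=\frac{\Phi_{xx}+\Phi_{yy}}{2\pi}.
$$
We call $\Phi$ a \emph{flow} if $v\ge0$, if $\Phi(\mathrm{Re}\,\tau,w)$ is plurisubharmonic in $(\tau,w)$, and if $\rho$, $v$ and the first derivatives of $v$ decay rapidly in $w$, locally uniformly in $t$.

The example to keep in mind, although it is not smooth, is $\max(\log|w-a|,\ell(t))$ with $\ell$ convex and increasing. Its density is the uniform measure on the circle of radius $e^{\ell(t)}$ about $a$. Its velocity is $\ell'(t)$ inside that circle and zero outside.

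Given one flow for each coordinate, let
\begin{equation}\label{Adef}
A(t)=\int_V\sum_{|J|=k}\det(P_{JJ})\prod_{j\in J}v_j(t,w_j)\prod_{i\notin J}\rho_i(t,w_i)\,d\sigma(w).
\end{equation}
The proof of the next lemma is the usual computation with a moment map in equivariant cohomology (see \cite{AB}), together with positivity.

\begin{lem}\label{flowlem}
For any flows $\Phi_1,\ldots,\Phi_n$, the function $A(t)$ is nondecreasing.
\end{lem}
\begin{proof}
Write $\tau=t+i\theta$. For a flow $\Phi$ let
$$
\Omega=\frac1{2\pi}\,d\left(\Phi_x\,dy-\Phi_y\,dx+\Phi_t\,d\theta\right)=\frac i\pi\partial\bar\partial\Phi .
$$
This is a closed nonnegative $(1,1)$-form. It restricts to $\rho\,dA$ on each slice where $\tau$ is constant. If $\iota$ denotes contraction with $\partial/\partial\theta$, then $\iota\Omega=-dv/2\pi$, because $\Phi$ does not depend on $\theta$.

Regard $v_i$ and $\Omega_i$ as depending on $(\tau,w_i)$, and let $\alpha=\bigwedge_i(v_i+\Omega_i)$. Let $\alpha_j$ be its part of degree $j$. By (F3), $A(t)$ is the integral of $\alpha_{2m}$ over $\{t\}\times V$. Each factor of $\alpha$ is even and is annihilated by the antiderivation $d+2\pi\iota$. Hence $d\alpha_{2m}=-2\pi\iota\alpha_{2m+2}$.

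The form $\alpha_{2m+2}$ is a sum of products of nonnegative functions and nonnegative $(1,1)$-forms. So on the product of the half-plane with the smooth part of $V$ it equals $\psi\,dt\wedge d\theta\wedge d\sigma$ for some $\psi\ge0$. There $d\alpha_{2m}=2\pi\psi\,dt\wedge d\sigma$.

After restriction to $\theta=0$, the coefficients of $\alpha$ and $d\alpha$ decay rapidly in $w$. So (F2) allows us to apply Stokes' theorem on $[t_1,t_2]\times V$, which gives $A(t_2)-A(t_1)=2\pi\int\psi\,dt\,d\sigma\ge0$.
\end{proof}

We now need flows that start from the law of $X_i$ plus Gaussian noise with speed about $K$, and end with speed about $1$. View the noise as a random circle of radius about $e^{-L}$. At speed $K$ these circles take time $L/K$ to reach unit size. The potential starts at no less than about $-pL-B$. So in that time a constant rising at unit speed can overtake it near the support of $X_i$, after which the fast circles can be discarded. Gluing by maxima in this way is a standard device in the theory of Lelong numbers (see \cite{Demailly}). Unusually large circles must move slowly, and this is the source of the term $W$.

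\begin{proof}[Proof of Theorem \ref{areathm}]
Let $T=L/K$, so that $T\ge pL+B+6$. Let $Z$ be a standard complex Gaussian independent of $X$, and let $\xi=\log|Z|-L=\log|Z/\sqrt u|$.

Choose a smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,e^{L/2})$. Given $Z$, call it \emph{fast} with probability $\phi(|Z|)$ and \emph{slow} otherwise. We take $\phi$ close enough to the indicator of $(0,e^{L/2})$ that $\lambda:=\pr(\textrm{fast})\ge1/4$. Subscripts $f$ and $s$ denote variables conditioned on being fast or slow. Then $\xi_f$ is negative and has a smooth, compactly supported density. Since $\E\log^+(1/|Z|)\le1/4$, we have $\E|\xi_f|\le L+1$.

\medskip\noindent\emph{Step 1: the rising constant.}
Fix $\delta>0$ and a large $S>T$. Choose the following functions.
\begin{itemize}
\item $c$ is affine, strictly increasing, and maps the support of $\xi_f$ into $[-pL-B-3,\,-pL-B-2]$.
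\item $b$ is smooth and convex, with $b(t)=t$ on $[0,S]$, $b''\ge\delta/(4S)$ on $[2S,3S]$, and $b'=1+\delta$ on $[4S,\infty)$.
\item $\chi$ is smooth, takes values in $[0,1]$, does not depend on $S$, and equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$.
\end{itemize}
Define the random function
$$
\ell(t)=b(t)+(1-\chi(t/S))\,c(\xi_f)+\chi(t/S)\,\xi_f .
$$
The last two terms have second derivative $O(S^{-2})$, supported in $[2S,3S]$. So for large $S$ the function $\ell$ is always convex. It is increasing because $\ell'(0)=1$. It is affine in $\xi_f$ with positive slope, so
$$
G(a,t)=\E\max(a,\ell(t))
$$
is smooth. It is also convex, and nondecreasing in each variable.

\medskip\noindent\emph{Step 2: the flows.}
Fix a coordinate $i$. For $0\le t<T$ let
$$
U(t,w)=\E\max\left(\log|w-X_i|,\,(1-t/T)\xi_f\right),\qquad U_*(w)=\E\log|w-X_i| .
$$
Then $U$ is smooth, plurisubharmonic and nondecreasing in $t$. Since $X_i$ is $(p,B)$-spread,
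$$
U(0,w)\ge-\E\int_{e^{\xi_f}}^1\pr(|X_i-w|<s)\frac{ds}s\ge-p\,\E|\xi_f|-B\ge-pL-B-1 .
$$
Hence $G(U(t,w),t)=U(t,w)$ for $t\le1$.

For $t>T-1$ we have $\ell(t)\ge2$, while $U$ and $U_*$ are at most $\log4<2$ on $|w|\le3$. On $|w|\ge2$ we have $U=U_*$, and this function is harmonic there. Therefore the two formulas
$$
\Phi^f(t,w)=\begin{cases}G(U(t,w),t)&\textrm{if }t<T,\\ G(U_*(w),t)&\textrm{if }t>T-1\end{cases}
$$
agree where both apply. They define a smooth plurisubharmonic function that is nondecreasing in $t$. For bounded $t$ and large $|w|$ it equals $U_*(w)$, so its velocity and density have compact support. Thus $\Phi^f$ is a flow.

Next let
$$
\Phi^s(t,w)=\E\max\left(\log|w-X_i|,\,\xi_s+b(t)\right).
$$
This is the logarithmic potential of $X_i+e^{b(t)-L}Z_s$, which has a Schwartz density, and it too is a flow. We take $\Phi_i=\lambda\Phi^f+(1-\lambda)\Phi^s$, with the same $b$ and $G$ for every $i$.

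\medskip\noindent\emph{Step 3: large times.}
For $t\ge4S$ put $r=e^{b(t)-L}$. Then
\begin{align*}
\Phi_i(t,rw)-\log r={}&\lambda\,\E_Z\max\left(\E_X\log|w-X_i/r|,\,\log|Z_f|\right)\\
&+(1-\lambda)\,\E\max\left(\log|w-X_i/r|,\,\log|Z_s|\right).
\end{align*}
Let $t\to\infty$. The density of the first term is supported in a fixed annulus, on which $\E_X\log|w-X_i/r|$ converges smoothly to $\log|w|$. The second term is an average of translates of a fixed function by at most $1/r$. It follows that
$$
v_i(t,rw)\to(1+\delta)\pr(|Z|>|w|)=(1+\delta)e^{-|w|^2/2},\qquad r^2\rho_i(t,rw)\to\frac{e^{-|w|^2/2}}{2\pi}.
$$
The convergence is uniform even after multiplying by any power of $1+|w|$. Rescale \eqref{Adef} and apply (F1) to $V/r$, which also has degree $D$. We find that $A(t)-(1+\delta)^k\Theta(0,r^{-2})\to0$. Lemmas \ref{densitylem} and \ref{flowlem} now give $A(0)\le(1+\delta)^kD$. Since $A(0)$ does not depend on $\delta$ or $S$, in fact $A(0)\le D$.

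\medskip\noindent\emph{Step 4: time zero.}
Near $t=0$ we have $\Phi^f=U$. Define the speed $\kappa$ to be $-\xi/T=K(1-\frac1L\log|Z|)$ if $Z$ is fast and $1$ if $Z$ is slow. Let $h(y)=\E[\kappa\mid|Z|>y]$. Then
$$
\rho_i(0,w)=\E\left[\frac u{2\pi}e^{-u|w-X_i|^2/2}\right],\qquad
v_i(0,w)=\E\left[h(\sqrt u\,|w-X_i|)\,e^{-u|w-X_i|^2/2}\right].
$$
The $X_i$ are independent, so the inequality $A(0)\le D$ becomes
\begin{equation}\label{weighted}
\E_X\left[\Theta(X,u)\;\E_{w\sim\nu_{X,u}}\sum_{|J|=k}\det(P_{JJ})\prod_{j\in J}h(\sqrt u\,|w_j-X_j|)\right]\le D .
\end{equation}

Let $\phi$ increase to the indicator of $(0,e^{L/2})$. By Fatou's lemma \eqref{weighted} still holds when $Z$ is fast exactly if $|Z|<e^{L/2}$. With this choice
$$
\log\kappa\ge\log K-\frac{2(1+\log K)}L\log^+|Z| .
$$
Indeed, for fast $Z$ this follows from $\log(1-a)\ge-2a$ on $[0,1/2]$, and for slow $Z$ the right side is negative.

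Given $|Z|>y$, the mean of $|Z|^2$ is $y^2+2$. So the conditional mean of $\log^+|Z|$ is at most $\frac12\log(3+y^2)\le\log(2+y)$. By Jensen's inequality,
$$
\log h(y)\ge\log K-\frac{2(1+\log K)}L\log(2+y).
$$
Finally apply Jensen's inequality to the average over $w$ and $J$ in \eqref{weighted}. By (F3), that average is at least $K^k\exp\left(-2(1+\log K)W(X,u)/L\right)$. This proves the theorem.
\end{proof}

\section{Proof of the Distance Bounds}

\begin{proof}[Proof of Theorem \ref{mainthm}]
We prove the theorem with $C=732$. Let
$$
L_0=\tfrac12\log(1/\epsilon),\qquad q=p+\frac{B+122}{L_0},\qquad K=1/q .
$$
There is nothing to prove unless $Dq^k<1$. So we may assume that $K>1$, $L_0>122$ and $\log D\le k\log K$. Theorem \ref{areathm} applies with this $K$ for every $L\in[L_0,L_0+1]$.

Suppose that $\dist(z,V)\le\epsilon\sqrt k$. For $L$ in this range $u=e^{2L}\le e^2/\epsilon$, so Lemma \ref{densitylem} gives
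$$
\log\Theta(z,e^{2L})\ge-e^2\epsilon k/2\ge-k/L_0 .
$$
The same lemma shows that $N(z,e^{2L})=-\frac{d}{dL}\log\Theta(z,e^{2L})$, and hence that
$$
\int_{L_0}^{L_0+1}N(z,e^{2L})\,dL\le\log D+k .
$$
By Theorem \ref{delocthm},
$$
\int_{L_0}^{L_0+1}W(z,e^{2L})\,dL\le40(k+\log D)\le40k(1+\log K).
$$
Let $a=81(1+\log K)^2/L_0$. Jensen's inequality now gives
$$
\int_{L_0}^{L_0+1}\Theta(z,e^{2L})\exp\left(-\frac{2(1+\log K)}LW(z,e^{2L})\right)dL\ge e^{-ka}.
$$
Integrating Theorem \ref{areathm} over $L$, we conclude that
$$
\pr\left(\dist(X,V)\le\epsilon\sqrt k\right)\le D(qe^a)^k .
$$
For $0<q\le1$ we have $q(1+\log(1/q))^2\le4/e$. Thus $qa\le122/L_0\le q$, and so $a\le1$. Therefore
$$
qe^a\le q+2qa\le p+\frac{B+366}{L_0}=p+\frac{2B+732}{\log(1/\epsilon)} ,
$$
which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{realcor}]
If the sign of a polynomial is not constant on a real ball, then the polynomial vanishes somewhere on it. So part 1 is the case $k=1$ of Theorem \ref{mainthm}.

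For part 2 we use \cite[Theorem 2.10]{BL}. It provides nonsingular complete intersections $\Sigma_t\subset\R^n$, each defined by $k$ polynomials of degree at most $2d$, such that every point of $\Sigma$ is a limit of points of $\Sigma_t$ as $t\to0$. By B\'ezout's theorem, $\Sigma_t$ lies in a complex variety of pure codimension $k$ and degree at most $(2d)^k$. If $\epsilon<\epsilon'<1$ and $\dist(X,\Sigma)\le\epsilon\sqrt k$, then $\dist(X,\Sigma_t)\le\epsilon'\sqrt k$ for all small $t$. Apply Theorem \ref{mainthm} and Fatou's lemma, and let $\epsilon'$ decrease to $\epsilon$.
\end{proof}

We next check tightness. On the hypercube, for $D\le2^k$, take the union of $D$ flats obtained by fixing the first $k$ coordinates to distinct sign patterns. It contains a $D2^{-k}$ fraction of the vertices, so neither the base nor the factor $D$ in \eqref{cube} can be improved. The flat $x_1=\cdots=x_k=0$ is at distance exactly $\sqrt k$ from every vertex, so the scale cannot be improved either.

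For coordinates with bounded densities, Theorem \ref{mainthm} gives $D\,(O(1)/\log(1/\epsilon))^k$, whereas for linear $V$ one has $O(\epsilon)^k$ by \cite{RV}. The logarithm is in fact necessary.

\begin{lem}
There is an absolute constant $c_0>0$ with the following property. For arbitrarily small $\epsilon$ and every $k$, there are i.i.d.\ variables $X_i\in[0,1]$ with density at most $4$, and a variety $V$ of codimension $k$ and some degree $D$, such that
$$
\pr\left(\dist(X,V)\le\epsilon\sqrt k\right)\ge D\left(\frac{c_0}{\log(1/\epsilon)}\right)^k .
$$
\end{lem}
\begin{proof}
Let $d\ge10$, $\eta=2^{-d}$ and $\epsilon=9\eta$. Let $X_i$ be uniform on $[1-\eta,1]$ with probability $\eta$, and uniform on $[0,1/4]$ otherwise. Let $f(x)=x^d(x-1)$. Then $\E f(X_i)^2\le\eta^4+\eta^3\le2\eta^3$, and $f'\ge1/2$ on $[1-2\eta,1+\eta]$. Put
$$
F(x)=\sum_{i=1}^n\left(f(x_i)-\E f(X_i)\right).
$$
Let $M$ be the number of coordinates of $X$ in $[1-\eta,1]$. For large $n$, with probability at least $1/2$ we have both $|F(X)|\le3\sqrt{n\eta^3}$ and $M\ge n\eta/2$.

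In that event we reach a zero of $F$ by shifting these $M$ coordinates by a common amount of size at most $6\sqrt{n\eta^3}/M$, which is less than $\eta$ for large $n$. The distance moved is at most $6\sqrt{n\eta^3/M}\le\epsilon$. Now let $V$ be the product of $k$ copies of $\{F=0\}$. It has degree $D\le(d+1)^k$, and the probability in question is at least $2^{-k}\ge D(2d+2)^{-k}$. Since $d+1=O(\log(1/\epsilon))$, the lemma follows.
\end{proof}

\section{Conclusion}

For bounded independent coordinates, the Schwartz--Zippel bound holds up to a factor $(1+o(1))^k$ for the whole neighborhood of radius $o(\sqrt k)$ when $p>0$ and $B$ are fixed, whatever the dimension. Two questions remain. First, our constant $C$ is large, and although the error $1/\log(1/\epsilon)$ is needed for general distributions, we have not shown that it is needed for the hypercube or for evenly spaced grids. A power of $\epsilon$ there would make the bound much more useful for condition numbers of inputs with finite precision. Second, independence entered only through the product structure of \eqref{Adef}, while Theorem \ref{delocthm} concerns the variety alone. It would be interesting to find a substitute for Lemma \ref{flowlem} that covers dependent distributions, such as slices of the hypercube or random permutations.

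\end{document}
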